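\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{exa}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\rr}{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[A short proof of the MDP for plug-in estimators]
{A short proof of the moderate deviation principle for plug-in estimators of diversity indices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the moderate deviation principle of Yu and Miao for plug-in estimators of diversity indices on countable alphabets. One scalar estimate of a moment generating function handles the linear term and, after averaging over random signs, the remainder as well. The argument applies to every H\"older exponent $\beta\in(0,1]$ and to a wider range of scales.
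\end{abstract}

\maketitle

\section{Introduction}

A diversity index records how evenly a population is spread over categories such as species, cell types or words. Many of the standard indices are of the form $\sum_i g(p_i)$, or are monotone functions of such a sum; see Patil and Taillie \cite{PT}. The plug-in estimator replaces the probabilities $p_i$ by the observed frequencies $\hat p_i$. Paninski \cite{P} and Zhang and Zhang \cite{ZZ} obtained normal limits for it in the case of Shannon's entropy. Grabchak and Zhang \cite{GZ} obtained normal limits on countable alphabets when $g'$ is $\beta$-H\"older continuous. In that setting, Yu and Miao proved a moderate deviation principle for $\beta>1/2$ in \cite{YM}, and Berry--Esseen bounds in \cite{YM2}.

The difficulty in the moderate deviation principle is the Taylor remainder, which is bounded by a multiple of $\sum_i|\hat p_i-p_i|^{1+\beta}$. The proof in \cite{YM}, the only one we have found in the literature, starts with $\beta=1$. It splits this sum into a diagonal part and a degenerate $U$-statistic, estimates the parameters in the exponential inequality of Houdr\'e and Reynaud-Bouret \cite{HR}, and balances four error terms against an auxiliary sequence. For $1/2<\beta<1$ it interpolates and does the balancing again.

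In this paper we show that the remainder needs no tool beyond the one used for the linear term. That term calls for an estimate of the moment generating function of $\sum_i c_i(\hat p_i-p_i)$ with bounded coefficients $c_i$. We take $c_i=\pm t$ and average the same estimate over the signs. This gives
\begin{equation}\label{cosh}
\ee\prod_{i=1}^\infty\cosh\big(nt(\hat p_i-p_i)\big)\le e^{nt^2/2},
\end{equation}
and Markov's inequality then controls the remainder for all $\beta$ at once. The only limit theorem we quote is the G\"artner--Ellis theorem on the real line, and we quote no concentration inequality.

The ingredients have the following sources. The linearization is that of \cite{GZ,YM}, and the G\"artner--Ellis theorem is applied to the linear term as in \cite{YM}. The scalar estimate is the usual proof of Hoeffding's lemma by tilting \cite[Lemma 2.2]{BLM}. Moment generating functions were averaged over Gaussian directions by Hsu et al.\ \cite{HKZ}, and over the sphere by Altschuler and Talwar \cite{AT} and Liu et al.\ \cite{LPC}. On a finite alphabet, a union bound over the signs gives the Bretagnolle--Huber--Carol inequality \cite[Proposition A.6.6]{VW}. Splitting the coefficients of a random sign sum into an $\ell^1$ part and an $\ell^2$ part is an idea familiar from Montgomery-Smith \cite{MS}. Finally, we do not claim the tail bound in Lemma \ref{lem2} as a new inequality. Up to constants, it also follows from a moment bound in \cite{GZ} and McDiarmid's inequality, in the manner of Waggoner \cite{W}. That route adds a martingale inequality and a moment computation to the scalar estimate, and \eqref{cosh} makes both unnecessary.

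Section 2 contains the statements. Section 3 treats the usual indices and shows that the conditions on the scale cannot be dropped. The proofs are in Section 4, which does not depend on Section 3.

\section{Main results}

For each $n$, let $\mathbf P_n=\{p_{n,i},\,i\ge1\}$ be a probability distribution on an alphabet $\{a_i,\,i\ge1\}$; zero masses are permitted. Let $X_{1,n},\dots,X_{n,n}$ be independent with law $\mathbf P_n$, and put $\hat p_{n,i}=n^{-1}\sum_{k=1}^nI_{\{X_{k,n}=a_i\}}$.

Throughout, $g:[0,1]\to\rr$ is differentiable and $g'$ is $\beta$-H\"older continuous for some $\beta\in(0,1]$, that is,
\[
|g'(x)-g'(y)|\le K|x-y|^\beta,\qquad x,y\in[0,1].
\]
We assume that $\sum_i|g(p_{n,i})|<\infty$, which forces $g(0)=0$. The index and its plug-in estimator are
\[
\theta_n=\sum_{i=1}^\infty g(p_{n,i}),\qquad \hat\theta_n=\sum_{i=1}^\infty g(\hat p_{n,i}).
\]
The normalizing variance
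\begin{equation}\label{sigma}
\sigma_n^2=\sum_{i=1}^\infty p_{n,i}\,g'(p_{n,i})^2-\Big(\sum_{i=1}^\infty p_{n,i}\,g'(p_{n,i})\Big)^2
\end{equation}
is assumed to be positive. Note that $\sigma_n\le M:=\max|g'|$. For a sequence of positive numbers $\{b_n,\,n\ge1\}$ we write
\[
t_n=\frac{b_n}{\sqrt n}.
\]

We first state the theorem of Yu and Miao. The case $\beta=1$ is \cite[Theorem 2.1]{YM}, and the case $\beta<1$ is \cite[Theorem 2.3]{YM}.

\begin{thm}\label{thm1}
Let $\beta\in(1/2,1]$, and suppose that
\begin{equation}\label{con1}
b_n\to\infty\quad\text{and}\quad\frac{b_n}{\sqrt n\,\sigma_n^{1/(2\beta-1)}}\to0.
\end{equation}
Then, for every $r>0$,
\begin{equation}\label{mdp}
\lim_{n\to\infty}\frac1{b_n^2}\log\pp\left(\frac{\sqrt n}{b_n\sigma_n}|\hat\theta_n-\theta_n|>r\right)=-\frac{r^2}2.
\end{equation}
\end{thm}

The proof gives the following more general statement with no extra work.

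\begin{thm}\label{thm2}
Let $\beta\in(0,1]$, and suppose that
\begin{equation}\label{con2}
b_n\to\infty,\qquad\frac{b_n}{\sqrt n\,\sigma_n^{1/\beta}}\to0,\qquad n^{\beta-1/2}b_n\sigma_n\to\infty.
\end{equation}
Then \eqref{mdp} holds for every $r>0$.
\end{thm}

\begin{rem}\label{rem1}
Suppose that $\mathbf P_n$ does not depend on $n$. For $\beta\ge1/2$, condition \eqref{con2} reduces to $b_n\to\infty$ and $b_n=o(\sqrt n)$, which recovers \cite[Theorems 2.2 and 2.4]{YM}. For $\beta<1/2$ it also requires $b_n/n^{1/2-\beta}\to\infty$. The exponents $\beta\le1/2$ were left open in \cite[Remark 2.3]{YM}.
\end{rem}

The variance may be replaced by its estimate. The next result contains \cite[Corollaries 2.1--2.4]{YM}, and it does not need their assumption that $\sigma_n$ stays away from zero.

\begin{cor}\label{cor1}
Define $\hat\sigma_n^2$ by \eqref{sigma} with $\hat p_{n,i}$ in place of $p_{n,i}$. Under the assumptions of either theorem, for every $r>0$,
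\[
\lim_{n\to\infty}\frac1{b_n^2}\log\pp\left(\frac{\sqrt n}{b_n}|\hat\theta_n-\theta_n|>r\hat\sigma_n\right)=-\frac{r^2}2.
\]
\end{cor}

\section{Some examples}

\begin{exa}
Fix $\alpha>1$ and a distribution $\{p_i\}$ that is not uniform on its support. For $g(x)=x^\alpha$ we have $\beta=\min\{\alpha-1,1\}$, $\theta=\sum_ip_i^\alpha$ and
\[
\sigma^2=\alpha^2\Big(\sum_{i=1}^\infty p_i^{2\alpha-1}-\theta^2\Big)>0.
\]
By Remark \ref{rem1}, \eqref{mdp} holds if $b_n=o(\sqrt n)$ and $b_n/\max\{1,n^{3/2-\alpha}\}\to\infty$. The Tsallis entropy, the R\'enyi entropy and the Hill number are $\Phi(\theta)$, where $\Phi(x)$ is respectively
\[
\frac{x-1}{1-\alpha},\qquad\frac{\log x}{1-\alpha},\qquad x^{1/(1-\alpha)}.
\]
Each $\Phi$ is strictly monotone with $\Phi'(\theta)\ne0$. Since $t_n\to0$, for $0<\varepsilon<r$ and large $n$ the event $\{|\Phi(\hat\theta_n)-\Phi(\theta)|>rt_n\sigma|\Phi'(\theta)|\}$ lies between the two events $\{|\hat\theta_n-\theta|>(r\pm\varepsilon)t_n\sigma\}$. Hence \eqref{mdp} holds on the same scales for the plug-in estimators of these three indices, with $\sigma|\Phi'(\theta)|$ in place of $\sigma_n$. For $\alpha>3/2$ this is \cite[Examples 3.4--3.6]{YM}.
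\end{exa}

\begin{exa}
The second condition in \eqref{con2} cannot be weakened to boundedness. Let $\beta\in(0,1]$ and $g(x)=|x-\frac12|^{1+\beta}-2^{-1-\beta}$. For $n\ge8$ take $b_n=\sqrt n/\log n$, $p_{n,1}=\frac12+t_n$ and $p_{n,2}=\frac12-t_n$. Then
\[
\sigma_n=(1+\beta)t_n^\beta\sqrt{1-4t_n^2}\le2t_n^\beta.
\]
The first and third conditions hold, and the ratio in the second is bounded. With $Y_n=(\hat p_{n,1}-p_{n,1})/t_n$ we have
\[
\hat\theta_n-\theta_n=2t_n^{1+\beta}\big(|1+Y_n|^{1+\beta}-1\big).
\]
So for $s>0$ and $r=s^{1+\beta}$, the event in \eqref{mdp} contains $\{Y_n>s\}$. Lemma \ref{lem1} with $c=(2\lambda t_n,0,0,\dots)$ and the G\"artner--Ellis theorem, applied to $2Y_n$, give $b_n^{-2}\log\pp(Y_n>s)\to-2s^2$. This exceeds $-r^2/2$ when $s^\beta>2$, so \eqref{mdp} fails.
\end{exa}

\begin{exa}
The third condition in \eqref{con2} cannot be dropped. Let $\beta<1/2$, $g(x)=x^{1+\beta}$ and $b_n=n^{1/2-\beta}$, so that $t_n=n^{-\beta}$. Give mass $1/2$ to $a_1$ and mass $1/(2n^2)$ to each of $n^2$ other letters. Then $\sigma_n\to(1+\beta)2^{-1-\beta}\in(0,1)$, and the first two conditions hold. Every nonzero frequency is at least $1/n$, so
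\[
\hat\theta_n\ge\hat p_{n,1}^{\,1+\beta}+(1-\hat p_{n,1})n^{-\beta}.
\]
For $n\ge2$ the right side is increasing in $\hat p_{n,1}\in[1/2,1]$. On the event $\{\hat p_{n,1}\ge1/2\}$, whose probability is at least $1/2$, we therefore have
\[
\hat\theta_n-\theta_n\ge\tfrac12\big(n^{-\beta}-(2n^2)^{-\beta}\big)>\tfrac13t_n\sigma_n
\]
for large $n$. Thus \eqref{mdp} fails for $r=1/3$.
\end{exa}

\section{Proofs of main results}

We write $p_i$ and $\hat p_i$ for $p_{n,i}$ and $\hat p_{n,i}$, and set $v_i=\hat p_i-p_i$, so that $\sum_i|v_i|\le2$. For a bounded sequence $c$ and a probability vector $q$, let
\[
\langle c,v\rangle=\sum_ic_iv_i,\qquad\Var_q(c)=\min_{a\in\rr}\sum_iq_i(c_i-a)^2.
\]

We use the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ} in the following form. Suppose that $b_n\to\infty$ and that real random variables $Z_n$ satisfy $b_n^{-2}\log\ee e^{\lambda b_n^2Z_n}\to\lambda^2/2$ for all $\lambda\in\rr$. Then, for every $r>0$, both $b_n^{-2}\log\pp(Z_n>r)$ and $b_n^{-2}\log\pp(|Z_n|>r)$ tend to $-r^2/2$.

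\begin{lem}\label{lem1}
If $\sup_i|c_i|\le\delta$, then $\log\ee e^{n\langle c,v\rangle}=nV/2$, where
\[
V\le\delta^2\quad\text{and}\quad e^{-2\delta}\Var_p(c)\le V\le e^{2\delta}\Var_p(c).
\]
\end{lem}

\begin{proof}
Let $\psi(s)=\log\sum_ip_ie^{sc_i}$. By independence and Taylor's formula,
\[
\log\ee e^{n\langle c,v\rangle}=n\big(\psi(1)-\psi'(0)\big)=\frac n2\psi''(s)
\]
for some $s\in(0,1)$. Differentiation gives $\psi''(s)=\Var_q(c)$, where $q_i=p_ie^{sc_i-\psi(s)}$. This variance is at most $\delta^2$. The other two bounds follow from $e^{-2\delta}p_i\le q_i\le e^{2\delta}p_i$.
\end{proof}

\begin{lem}\label{lem2}
For all $t>0$ and $\beta\in(0,1]$,
\[
\pp\Big(\sum_i|v_i|^{1+\beta}>5n^{-\beta}+(3t)^{1+\beta}\Big)\le e^{-nt^2/2}.
\]
\end{lem}

\begin{proof}
Let $\xi=(\xi_i)$ be independent uniform signs, independent of the sample. Since $v$ is summable, Fubini's theorem and Lemma \ref{lem1} with $c=t\xi$ give
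\[
\ee\prod_i\cosh(ntv_i)=\ee e^{n\langle t\xi,v\rangle}\le e^{nt^2/2}.
\]
We have $\log\cosh x\ge\frac13\min\{x^2,|x|\}$. Indeed, $\log\cosh x\ge\log(1+x^2/2)\ge x^2/3$ for $|x|\le1$, and convexity extends the bound to $|x|>1$. So by Markov's inequality, with probability at least $1-e^{-nt^2/2}$,
\[
\sum_i\min\{(ntv_i)^2,\,nt|v_i|\}\le3\sum_i\log\cosh(ntv_i)\le3nt^2.
\]
On this event, with $S=\{i:nt|v_i|\le1\}$, we have $\sum_{i\in S}nv_i^2\le3$ and $\sum_{i\notin S}|v_i|\le3t$. Since $(n|v_i|)^\beta\le1+n|v_i|$, it follows that
\[
\sum_i|v_i|^{1+\beta}\le n^{-\beta}\sum_{i\in S}\big(|v_i|+nv_i^2\big)+\Big(\sum_{i\notin S}|v_i|\Big)^{1+\beta}\le5n^{-\beta}+(3t)^{1+\beta}.\qedhere
\]
\end{proof}

\begin{proof}[{\bf Proof of Theorems \ref{thm1} and \ref{thm2}}]
The last two conditions in \eqref{con2} say exactly that
\begin{equation}\label{small}
n^{-\beta}+t_n^{1+\beta}=o(t_n\sigma_n).
\end{equation}
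Condition \eqref{con1} also implies this. It gives $t_n^{2\beta-1}=o(\sigma_n)$ and hence $n^{-1/2}\le t_n\le1$ for large $n$, so the left side of \eqref{small} is at most $2t_n^{2\beta}=o(t_n\sigma_n)$. Since $\sigma_n\le M$, \eqref{small} yields $t_n\to0$, and then $t_n/\sigma_n\le t_n^\beta/\sigma_n\to0$.

Put $d_i=g'(p_i)$, so that $\Var_p(d)=\sigma_n^2$, and let
\[
W_n=\frac{\hat\theta_n-\theta_n}{t_n\sigma_n},\qquad Z_n=\frac{\langle d,v\rangle}{t_n\sigma_n}.
\]
For $\lambda\in\rr$, apply Lemma \ref{lem1} to $c=\lambda t_nd/\sigma_n$. Here $n\langle c,v\rangle=\lambda b_n^2Z_n$, $n\Var_p(c)=\lambda^2b_n^2$ and $\delta=|\lambda|Mt_n/\sigma_n\to0$. Thus $b_n^{-2}\log\ee e^{\lambda b_n^2Z_n}\to\lambda^2/2$, and the G\"artner--Ellis theorem gives
\begin{equation}\label{lin}
b_n^{-2}\log\pp(|Z_n|>x)\to-x^2/2\qquad\text{for all }x>0.
\end{equation}

By the mean value theorem,
\[
|W_n-Z_n|\le\frac K{t_n\sigma_n}\sum_i|v_i|^{1+\beta}.
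\]
Fix $0<\varepsilon<r$. Lemma \ref{lem2} with $t=2rt_n$, together with \eqref{small}, shows that $\pp(|W_n-Z_n|>\varepsilon)\le e^{-2r^2b_n^2}$ for large $n$. Therefore
\[
\pp(|Z_n|>r+\varepsilon)-e^{-2r^2b_n^2}\le\pp(|W_n|>r)\le\pp(|Z_n|>r-\varepsilon)+e^{-2r^2b_n^2}.
\]
Since $2r^2>(r+\varepsilon)^2/2$, it follows from \eqref{lin} that the lower and upper limits of $b_n^{-2}\log\pp(|W_n|>r)$ lie between $-(r+\varepsilon)^2/2$ and $-(r-\varepsilon)^2/2$. Letting $\varepsilon\to0$ proves \eqref{mdp}.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor1}}]
Call a sequence of events $A_n$ negligible if $b_n^{-2}\log\pp(A_n)\to-\infty$. Let $0<\varepsilon<1$. Outside $\{|\hat\sigma_n/\sigma_n-1|>\varepsilon\}$, the event in the corollary lies between the two events $\{|W_n|>r(1\pm\varepsilon)\}$. By \eqref{mdp}, it suffices to show that $\{|\hat\sigma_n/\sigma_n-1|>\varepsilon\}$ is negligible for every such $\varepsilon$. We compare both $\hat\sigma_n$ and $\sigma_n$ with $\tilde\sigma_n=\Var_{\hat p}(d)^{1/2}$.

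The standard deviation under $\hat p$ is a seminorm dominated by the supremum norm, so
\[
|\hat\sigma_n-\tilde\sigma_n|\le K\sup_i|v_i|^\beta\le K\Big(\sum_iv_i^2\Big)^{\beta/2}.
\]
For fixed $L>0$, apply Lemma \ref{lem2} to $\sum_iv_i^2$ with $t=Lt_n$. Outside an event of probability at most $e^{-L^2b_n^2/2}$, the right side is $O(t_n^\beta)=o(\sigma_n)$. As $L$ is arbitrary, $\{|\hat\sigma_n-\tilde\sigma_n|>\varepsilon\sigma_n\}$ is negligible.

Next let $h_i=(d_i-\sum_jp_jd_j)/\sigma_n$ and $h^2=(h_i^2)$. Then
\[
\tilde\sigma_n^2/\sigma_n^2-1=\langle h^2,v\rangle-\langle h,v\rangle^2.
\]
Let $f$ be $h$ or $h^2$. Since $|h_i|\le2M/\sigma_n$, $\sum_ip_ih_i^2=1$ and $\sigma_n\le M$, both $\sup_i|f_i|$ and $\Var_p(f)$ are at most $4M^2/\sigma_n^2$. Apply Lemma \ref{lem1} to $c=\pm t_n\sigma_nf$, with $\delta=4M^2t_n/\sigma_n\to0$. By Markov's inequality, for large $n$,
\[
\pp(|\langle f,v\rangle|>\varepsilon)\le2\exp\big\{b_n^2(4M^2-\varepsilon\sigma_n/t_n)\big\}.
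\]
Since $\sigma_n/t_n\to\infty$, these events are negligible for every $\varepsilon>0$, and hence so are the events $\{|\tilde\sigma_n/\sigma_n-1|>\varepsilon\}$. The two comparisons together prove the corollary.
\end{proof}

\end{document}
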